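# How Short Can an Episode Be? Sharp Thresholds for Direct Data-driven Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many samples per episode are needed to learn the linear quadratic regulator when only the current gain is passed from one episode to the next. We consider generic noise-free plants with $n$ states and $m$ inputs, known positive definite weights, a random initial state, and on-policy data with exogenous dither. For schemes that never leave the optimal gain, we find three thresholds. With fewer than $n$ samples, a generic initial gain almost surely never changes. With $n$ samples exponential stability is impossible, but for $n\ge3$ we construct a scheme that converges locally, with high probability, at a polynomial rate. With $n+1$ samples the same scheme converges exponentially in mean from almost every stabilizing gain, whatever the number of inputs. With $n+k$ samples, $0\le k\le m$, the best local one-episode contraction factor of the expected excess cost is exactly $1-k/m$. It vanishes only at $n+m$, the length needed to identify the plant.

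**Keywords** Data-driven Control · Policy Iteration · Sample Complexity · Lower Bounds

## 1 Introduction

Data-driven control methods are called indirect if they maintain a model of the plant, and direct otherwise. Song and Iannelli [1, 2] compare the two approaches for policy iteration (PI) [3] applied to the linear quadratic regulator (LQR). One of their main criteria is the episode length $\tau$, the number of samples collected between two gain updates. Their indirect method (IPI) accumulates data in a model and can run with $\tau=1$. Their direct method (DPI), which builds on [4], retains only the gain. It converges exponentially, provided that each episode is sufficiently exciting and has at least

$$\tau_{\rm DPI}=\max\{n(n+1),\ m(m+1)/2+nm\}$$

samples. This count belongs to one pair of regressions. We ask how far it can be reduced by any method that retains only the gain.

Existing results reduce it to $n+m$. The Q-learning method of [5] performs an exact PI step from $n+m$ linearly independent samples, and a controllable plant can supply these in $n+m$ steps [6]. Such data also identify the plant. Conversely, data that determine the optimal gain identify the plant, except in a degenerate case [7]. That result concerns a single batch and leaves open whether an iteration can converge on shorter ones. Recent work in continuous time weakens the rank condition for an exact PI step [8], and the lower bounds in [9, 10] concern the effect of noise. To our knowledge, neither convergence with $\tau<n+m$ in the present setting nor a lower bound for iterations of this kind has been established.

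We treat noise-free plants, exogenous dither, and an initial state with a density. A scheme is called *consistent* if it never leaves the optimal gain. For almost every plant, our contributions are:

1. a proof that consistent schemes with $\tau<n$ almost surely never update a generic initial gain;
2. a proof that no consistent scheme with $\tau=n$ is exponentially stable, together with one that is locally asymptotically stable in probability when $n\ge3$;
3. a consistent scheme with $\tau=n+1$ that converges monotonically, and exponentially in mean, from almost every stabilizing gain;
4. the exact optimal value $1-k/m$ of the local one-episode contraction factor for $\tau=n+k$, $0\le k\le m$.

The construction in item 2 is the least expected, since its episodes do not even determine the closed-loop matrix of the gain under evaluation.

Several ingredients are borrowed. Plants that share an optimal gain were studied by Polderman [11]. Keeping a controller until the data contradict it is the principle of unfalsified control [12]. The matrix form of the Bellman equation follows [5]. Improving a gain within an input subspace is analogous to agent-by-agent PI [13] and to randomized subspace Newton methods [14].

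Section 2 defines the class of schemes. Section 3 states the lower bounds, and Section 4 gives one algorithm that meets them. Section 5 compares the results with IPI and DPI, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A vector $x$ is *cyclic* for $F\in\mathbb R^{n\times n}$ if $x,Fx,\dots,F^{n-1}x$ are linearly independent. The matrix is cyclic if it has such a vector, which is an open condition.

## 2 Problem Setting and Preliminaries

The plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

where $\theta=[A\ B]$ is unknown and stabilizable. The cost is $\sum_t (x_t^\top Qx_t+u_t^\top Ru_t)$, with $Q\succ0$ and $R\succ0$ known.

### 2.1 Model-based policy iteration

For a gain $K$, put $F=A+BK$ and $W=Q+K^\top RK$. If $F$ is Schur stable, define

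$$P=W+F^\top PF,\quad G=R+B^\top PB,\quad E=RK+B^\top PF,\quad \Sigma=\sum_{t\ge0}F^t(F^t)^\top. \tag{2}$$

A stabilizing gain is optimal if and only if $E=0$. Stars denote values at the optimal gain $K^*$. The PI step is $K\mapsto K-G^{-1}E$, and it converges quadratically [3].

For $K'=K+\Delta$, with primes denoting the quantities of $K'$, expansion gives

$$W'+F'^\top PF'-P=\Delta^\top E+E^\top\Delta+\Delta^\top G\Delta=:\Omega. \tag{3}$$

If $K'$ is stabilizing, then $P'-P=\sum_t(F'^t)^\top\Omega F'^t$. Define the excess cost $\operatorname{gap}(K)=\operatorname{tr}(P-P^*)$, with value $+\infty$ for non-stabilizing gains. Applying (3) to the pairs $(K^*,K)$ and $(K,K^*)$ gives the standard relations [15]

$$\operatorname{gap}(K)=\operatorname{tr}\big[(K-K^*)^\top G^*(K-K^*)\Sigma\big]\le\operatorname{tr}\big[E^\top G^{-1}E\,\Sigma^*\big]. \tag{4}$$

**Definition 1** (Regular plant). A plant is regular if it is controllable and $F^*$ is invertible and cyclic.

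Almost every plant is regular. Indeed, the stabilizable plants form a connected open set, being the image of $(F,B,K)\mapsto[F-BK\ \ B]$ with $F$ Schur stable. On this set $K^*$ and $F^*$ are analytic, by the implicit function theorem applied to the Riccati equation. The determinant and discriminant of $F^*$ do not vanish identically, because $F^*=A$ when $B=0$.

### 2.2 Direct schemes

The plant follows a single trajectory, divided into episodes of $\tau$ steps. In episode $i$ the input is $u_t=K_ix_t+\eta_t$. Numbering time within the episode, we write

$$X=[x_1\cdots x_\tau],\quad X_+=[x_2\cdots x_{\tau+1}],\quad N=[\eta_1\cdots\eta_\tau],\qquad X_+=FX+BN.$$

**Definition 2** (Direct scheme). A direct scheme consists of a random seed $\omega$, which determines the whole dither sequence, and measurable update maps

$$K_{i+1}=\Phi_i(K_i,X,X_+,\omega).$$

It is *consistent* if, for every stabilizable plant, initial state and seed, $K_1=K^*$ implies $K_i=K^*$ for all $i$.

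**Assumption 1.** The initial state of the trajectory has a fixed density and is independent of $\omega$.

Assumption 1 is in force throughout. The dither may be deterministic, correlated across episodes, or zero. The update maps need not be continuous.

**Remark 1.** Consistency is necessary for any pathwise bound $\|P_i-P^*\|\le\beta(\|P_1-P^*\|,i)$ with $\beta\in\mathcal{KL}$ to hold on all plants, even if $\beta$ depends on the plant. DPI is a consistent direct scheme if it skips episodes whose regressions are singular. Methods that carry a model or a Q-function between episodes are outside Definition 2.

### 2.3 Plants that share an optimal gain

Given a gain $K$ and an invertible Schur stable matrix $F$, let $P$ solve $P=W+F^\top PF$ and put

$$B_K(F)=-P^{-1}F^{-\top}K^\top R,\qquad \Theta(F,K)=[\,F-B_K(F)K\ \ \ B_K(F)\,]. \tag{5}$$

On the plant $\Theta(F,K)$, the gain $K$ has closed-loop matrix $F$ and $E=0$, so it is optimal. A regular plant equals $\Theta(F^*,K^*)$.

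We say that $K$ *explains* an episode if $X_+=F'X+B_K(F')N$ for some invertible Schur stable $F'$.

**Lemma 1.** If a scheme is consistent and $K_i$ explains episode $i$, then $K_{i+1}=K_i$.

*Proof.* Run the scheme with the same seed on $\Theta(F',K_i)$, with initial gain $K_i$. By consistency the gain is constant. Since $F'$ is invertible, the initial state can be chosen so that episode $i$ starts at the observed $x_1$. Then $\Phi_i$ receives the same arguments in both runs. ∎

## 3 Limitations of Short Episodes

### 3.1 Fewer than $n$ samples

A generic episode of this length is compatible with the optimality of every gain.

**Lemma 2.** If $x_1,\dots,x_{\tau+1}$ are linearly independent, then for every $N$, every gain $K$ explains the episode.

**Theorem 1.** Let $\tau\le n-1$, and let $A+BK_1$ be invertible and cyclic. Under any consistent direct scheme, almost surely $K_i=K_1$ for all $i$.

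Both statements are proved in Appendix A.1. On a regular plant the hypothesis holds for almost every $K_1$, and for all $K_1$ near $K^*$.

### 3.2 Exactly $n$ samples

**Theorem 2.** Let $\tau=n$ and let the plant be regular. Under any consistent direct scheme, for every fixed $j$,

$$\Pr(K_1=K_2=\dots=K_j)\to1\qquad\text{as }K_1\to K^*.$$

Hence there are no $C$, $\rho\in(0,1)$ and $p>0$ such that, for all $K_1$ near $K^*$, the bounds $\|K_i-K^*\|\le C\rho^i\|K_1-K^*\|$, $i\ge1$, hold with probability at least $p$.

The proof, in Appendix A.2, uses consistency only on plants near the true one. Theorem 1 also uses distant plants.

### 3.3 Between $n$ and $n+m$ samples

Let $\theta_0$ be a regular plant with optimal gain $K_0$. The *local contraction factor* of a scheme at $\theta_0$ is

$$\varrho=\limsup_{\substack{(\theta,K_1)\to(\theta_0,K_0)\\ K_1\ne K^*(\theta)}}\ \frac{\mathbb E\operatorname{gap}_\theta(K_2)}{\operatorname{gap}_\theta(K_1)}. \tag{6}$$

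The scheme may be designed with knowledge of $\theta_0$, but not of $\theta$.

**Theorem 3.** Let $\tau=n+k$ with $0\le k\le m$. At every regular plant, every direct scheme, consistent or not, has $\varrho\ge1-k/m$.

The proof is in Appendix A.3. In particular, a bound $\mathbb E\operatorname{gap}(K_{i+1})\le c^i\operatorname{gap}(K_1)$ valid near $(\theta_0,K_0)$ requires $c\ge1-k/m$.

## 4 Direct Policy Iteration with Short Episodes

### 4.1 Algorithm definition

The algorithm excites a random input subspace. It then takes the smallest improvement step that the data allow.

**Algorithm 1** Least-step direct policy iteration.

**Require:** $\tau\in\{n,\dots,n+m\}$, an $m\times m$ matrix $\Lambda\succ0$, and a stabilizing $K_1$. Set $k=\max\{1,\tau-n\}$.

In episode $i$, with $K=K_i$ and fresh independent draws:

1. **Excitation.** Draw $O\in\mathbb R^{m\times k}$ uniformly among matrices with orthonormal columns, and set $V=\Lambda^{1/2}O$. Apply $\eta_t=V\nu_t$, with $\nu_t$ uniform on $[-1,1]^k$. Let $D$ have columns $(x_t,\nu_t)$.
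2. **Policy evaluation.** Consider all symmetric $M$, partitioned into blocks of sizes $n$ and $k$, such that
$$D^\top MD=X_+^\top(W+M_{11})X_+,\qquad M\succeq0. \tag{7}$$
3. **Policy improvement.** Each solution proposes the step
$$S(M)=(V^\top RV+M_{22})^{-1}(V^\top RK+M_{21}).$$
Let $\hat S$ be the element of least norm in the closure of the set of proposals, or $0$ if there is no unique such element. Set $K_{i+1}=K-V\hat S$.

We have $X_+=[F\ \ BV]D$. For stabilizing $K$, one solution of (7) and its proposal are therefore

$$M^\circ=[F\ \ BV]^\top P\,[F\ \ BV],\qquad S^\circ=(V^\top GV)^{-1}V^\top E. \tag{8}$$

If $K=K^*$, then $S^\circ=0$ and so $\hat S=0$. Thus Algorithm 1 is a consistent direct scheme.

### 4.2 Convergence analysis for $\tau>n$

**Theorem 4.** Let $\tau=n+k$ with $1\le k\le m$. Suppose that $(A,B)$ is controllable and $A+BK_1$ is Schur stable and cyclic. Under Algorithm 1, almost surely all gains are stabilizing and $P_1\succeq P_2\succeq\cdots$. Moreover,

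$$\mathbb E\operatorname{gap}(K_{i+1})\le\Big(1-\frac{k}{m\kappa\|\Sigma^*\|_2}\Big)^i\operatorname{gap}(K_1),\qquad \kappa=\frac{\lambda_{\max}(\Lambda G_1)}{\lambda_{\min}(\Lambda G^*)}. \tag{9}$$

At a regular plant $\theta_0$, the choice $\Lambda=G^*(\theta_0)^{-1}$ gives $\varrho=1-k/m$. For $k=m$ and any $\Lambda$, the gains almost surely coincide with those of model-based PI.

The proof is in Appendix B.1.

### 4.3 Convergence analysis for $\tau=n$

Now (7) is underdetermined, and by Theorem 2 updates become rare near $K^*$. They nevertheless suffice.

**Theorem 5.** Let $\tau=n\ge3$ and $\Lambda=I$, and let the plant be regular. For every $a\in(0,2)$ and $\varepsilon>0$ there are $r_0,C>0$ with the following property. If $\|K_1-K^*\|\le r_0$, then with probability at least $1-\varepsilon$ all gains of Algorithm 1 are stabilizing and

$$\|K_i-K^*\|\le C\min\{\|K_1-K^*\|,\ i^{-a}\}\qquad\text{for all }i.$$

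The proof, in Appendix B.3, rests on the two lemmas below.

Here $V=v$ is a unit vector. Suppose that $F$ is invertible and Schur stable, and put $b=Bv$ and $y=-F^{-1}b$. If $X$ is invertible, there is a unique $\ell\in\mathbb R^n$ with $\nu_t=\ell^\top x_t$ for all $t\le n$, and

$$X_+X^{-1}=F_\ell:=F+b\ell^\top.$$

Call $\ell$ *admissible* if no two eigenvalues of $F_\ell$, equal or distinct, have product $1$. For admissible $\ell$, define the symmetric matrix $\Gamma$ and the number $\psi$ by

$$\Gamma-F_\ell\Gamma F_\ell^\top=yy^\top,\qquad\psi=\ell^\top\Gamma\ell. \tag{10}$$

The matrix $F_\ell$ need not be stable. For a solution $M$ of (7), write $e=K^\top Rv+M_{12}$ and $g=v^\top Rv+M_{22}$, so that $S(M)=e^\top/g$. The values at $M^\circ$ are $e^\circ=E^\top v$ and $g^\circ=v^\top Gv$.

**Lemma 3.** If $X$ is invertible and $\ell$ is admissible, then every solution of (7) satisfies, for all $s\in\mathbb R$,

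$$2(e-e^\circ)^\top(sy-\Gamma\ell)+(g-g^\circ)(s^2-\psi)+(s-1)^2\,b^\top Pb\ge0. \tag{11}$$

*Proof.* Put $Y=M_{11}-M_{11}^\circ$, $d=e-e^\circ$ and $h=g-g^\circ$. Subtract (7) for $M^\circ$ from (7) for $M$, and multiply by $X^{-\top}$ and $X^{-1}$. This gives

$$Y-F_\ell^\top YF_\ell=-d\ell^\top-\ell d^\top-h\ell\ell^\top.$$

Taking the trace against $\Gamma$ yields $y^\top Yy=-2d^\top\Gamma\ell-h\psi$. Now evaluate the quadratic form $M\succeq0$ at $(y,s)$ and use $Fy+sb=(s-1)b$. ∎

When $\psi=1$, the choice $s=1$ confines $e$ to a half-space whose boundary passes through $e^\circ$. If this half-space excludes the origin, the episode proves that $K$ is not optimal. The next lemma shows that this can happen for every direction of $e^\circ$.

**Lemma 4.** Let $n\ge3$, let $F$ be invertible and Schur stable, let $(F,b)$ be controllable, and let $w\in\mathbb R^n$ be nonzero. There is an admissible $\bar\ell$ at which $\psi=1$ and $w^\top(y-\Gamma\bar\ell)>0$, and in every neighborhood of which $\psi-1$ takes both signs.

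The proof, in Appendix B.2, compares two frequencies on the unit circle. It is inspired by Kalman's frequency-domain test of optimality [16].

## 5 Comparison with IPI and DPI

The table collects the results for regular plants, under the hypotheses of the theorems cited.

| Episode length | Limitation | Algorithm 1 |
|---|---|---|
| $\tau<n$ | Consistent schemes do not move (Theorem 1) | Not applicable |
| $\tau=n$ | Consistent schemes are not exponentially stable (Theorem 2) | Local polynomial convergence for $n\ge3$ (Theorem 5) |
| $\tau=n+k$, $0<k<m$ | $\varrho\ge1-k/m$ (Theorem 3) | Exponential convergence, and $\varrho=1-k/m$ when tuned (Theorem 4) |
| $\tau=n+m$ | None | Exact PI, as in [5] |

**Sample complexity of each episode.** For $n=m=10$, DPI uses 155 samples per episode. Its exact iterates can be obtained with 20. Among consistent direct schemes, exponential stability needs exactly 11, and local asymptotic stability in probability needs exactly 10.

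**Convergence rate.** Definition (6) involves only the first episode. Theorem 3 therefore also covers algorithms with unlimited memory, including IPI with a fixed initial model and exogenous dither. It extends to $\tau<n$ with $\varrho\ge1$, since samples can be ignored. A model allows updates with $\tau=1$, but cannot guarantee a locally uniform contraction from the first update on.

**Total number of samples.** Short episodes do not reduce the total, since an algorithm with memory can identify a controllable plant in $n+m$ steps. The thresholds measure how many samples must be used *together*.

## 6 Conclusion

For consistent schemes that retain only the gain, on regular noise-free plants with exogenous dither, the thresholds are $n$ for local asymptotic stability in probability (when $n\ge3$), $n+1$ for exponential stability, and $n+m$ for a vanishing local contraction factor. We have not settled whether $\tau=n$ suffices for $n\le2$, or what the best rate at $\tau=n$ is. Dither computed by feedback within an episode, and noisy data, are also left open.

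## Appendix A: Proofs for Section 3

We begin with a genericity statement.

**Lemma 5.** Keep the gain fixed at $K$, with $F$ invertible and cyclic. Let $\mathcal D:\mathbb R^{n\times n}\to\mathbb R^{n\times m}$ be linear. Almost surely, for every window of $n$ consecutive steps, with state and dither matrices $X$ and $N$, the map $H\mapsto HX+\mathcal D(H)N$ is invertible. In particular, taking $\mathcal D=0$, any $n$ consecutive states are linearly independent.

*Proof.* Fix $\omega$ and the window starting $s$ steps after the initial state $x$. The matrix of the map is affine in $x$, so its determinant is a polynomial in $x$. Its homogeneous part of degree $n^2$ is $\det(F^s[x\ Fx\cdots F^{n-1}x])^n$, which is not identically zero. By Assumption 1 the determinant is almost surely nonzero. There are countably many windows. ∎

### A.1 Proofs of Lemma 2 and Theorem 1

Put $C=K^\top RN$. We first find $Z\succ0$ such that

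$$(X-Z^{-1}C)^\top Z(X-Z^{-1}C)=X_+^\top(Z+W)X_+. \tag{12}$$

Define $\mathcal L(Z)=X^\top ZX-X_+^\top ZX_+$ and $C_0=X_+^\top WX_++X^\top C+C^\top X$. Then (12) reads

$$\mathcal L(Z)=C_0-C^\top Z^{-1}C.$$

The entries of $\mathcal L(Z)$ are $z_{st}-z_{s+1,t+1}$, where $z_{st}=x_s^\top Zx_t$. By independence, $(z_{st})_{s,t\le\tau+1}$ can be any symmetric array. Back substitution shows that $\mathcal L$ maps onto the symmetric $\tau\times\tau$ matrices. Let $\mathcal L^\dagger$ be a linear right inverse. Choose $Z_0\succ0$ making $x_1,\dots,x_{\tau+1}$ orthonormal, so that $\mathcal L(Z_0)=0$.

Consider the closed unit ball of symmetric matrices $Y$ centered at $\mathcal L^\dagger(C_0)$. For large $\lambda$ we have $\lambda Z_0+Y\succ0$ on this ball, and the map

$$Y\mapsto\mathcal L^\dagger\big(C_0-C^\top(\lambda Z_0+Y)^{-1}C\big)$$

sends the ball into itself. Brouwer's theorem gives a fixed point $Y$, and $Z=\lambda Z_0+Y$ solves (12).

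Put $P'=Z+W$. By (12), the columns of $X-Z^{-1}C$ in the inner product $Z$ have the same positive definite Gram matrix as those of $X_+$ in the inner product $P'$. The map between these columns extends to an isometry of the two spaces. Thus there is $F'$ with

$$F'(X-Z^{-1}C)=X_+,\qquad F'^\top P'F'=Z=P'-W.$$

The second identity shows that $F'$ is invertible and Schur stable, and that $B_K(F')=-F'Z^{-1}K^\top R$. The first then says that $K$ explains the episode. This proves Lemma 2.

For Theorem 1, consider the trajectory with the gain fixed at $K_1$. Since $\tau+1\le n$, Lemmas 5 and 2 show that almost surely $K_1$ explains all its episodes. By Lemma 1 and induction, the scheme follows this trajectory. ∎

### A.2 Proof of Theorem 2

Let $\mathcal D$ be the derivative of $B_{K^*}$ at $F^*$. Fix an initial state and a seed for which the conclusion of Lemma 5 holds with $K=K^*$.

Let $X(K)$ and $X_+(K)$ be the data of episode $i$ when the gain is fixed at $K$ from the start. They are polynomial in $K$. The equation

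$$F'X(K)+B_K(F')N=X_+(K)$$

holds at $(F',K)=(F^*,K^*)$. Its derivative in $F'$ there is $H\mapsto HX(K^*)+\mathcal D(H)N$, which is invertible. By the implicit function theorem, for every $K$ near $K^*$ there is a solution $F'$ near $F^*$. This solution is invertible and Schur stable, so $K$ explains episode $i$.

Intersect these neighborhoods over $i<j$ and apply Lemma 1. Almost surely, $K_1=\dots=K_j$ for all $K_1$ sufficiently near $K^*$. Dominated convergence gives the limit. For the last assertion, choose $j$ with $C\rho^j<1$. ∎

### A.3 Proof of Theorem 3

We use a Gaussian prior that is much wider along the plants with optimal gain $K_0$ than across them. Stars without an argument refer to $\theta_0$. We may assume $\varrho<\infty$.

**The prior.** Write the derivative of $\Theta$ at $(F^*,K_0)$ as $(H,\Xi)\mapsto T_1(H)+T_2(\Xi)$. With $\mathcal D$ as in A.2,

$$T_1(H)=[\,H-\mathcal D(H)K_0\ \ \ \mathcal D(H)\,].$$

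Define $|\Xi|_*^2=\operatorname{tr}(\Xi^\top G^*\Xi\Sigma^*)$. Let $(H,\Xi)$ be a standard Gaussian vector for the squared norm $\|H\|^2+|\Xi|_*^2$, independent of the initial state and seed. Run the scheme from $K_1=K_0$ on

$$\theta_\sigma=\theta_0+\sigma^2T_1(H)+\sigma^3T_2(\Xi).$$

Since $K^*(\Theta(F,K))=K$, Taylor's theorem gives $K^*(\theta_\sigma)=K_0+\sigma^3\Xi+O(\sigma^4)$ for fixed $(H,\Xi)$. For $\mu>0$, define

$$\hat\Xi=\sigma^{-3}(K_2-K_0),\qquad L_\sigma=\min\{|\hat\Xi-\Xi|_*^2,\ \mu\}.$$

**Upper bound on $L_\sigma$.** Fix $(H,\Xi)$ with $\Xi\ne0$. By (4), $\sigma^{-6}\operatorname{gap}_{\theta_\sigma}(K_0)\to|\Xi|_*^2$. Also, uniformly in $K_2$,

$$L_\sigma\le\sigma^{-6}\operatorname{gap}_{\theta_\sigma}(K_2)+o(1).$$

This is trivial if the scaled gap exceeds $\mu$. Otherwise (4) forces $K_2-K^*(\theta_\sigma)=O(\sigma^3)$, and the scaled gap equals $|\hat\Xi-\Xi|_*^2+o(1)$.

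By (6), $\limsup_{\sigma\to0}\mathbb E[L_\sigma\mid H,\Xi]\le\varrho|\Xi|_*^2$. Since $L_\sigma\le\mu$, the reverse Fatou lemma gives

$$\limsup_{\sigma\to0}\mathbb EL_\sigma\le\varrho\,nm. \tag{13}$$

**Lower bound on $L_\sigma$.** Now fix an initial state and a seed for which the conclusion of Lemma 5 holds on $\theta_0$ with gain $K_0$. Each observed state is an affine function of $(H,\Xi)$, with coefficients determined by earlier observations. Conditioning successively, the law of $(H,\Xi)$ given the episode is a translate of the standard Gaussian law on

$$\mathcal N=\Big\{(H',\Xi'):\ H'X+\mathcal D(H')N+\sigma T_2(\Xi')\begin{bmatrix}X\\K_0X+N\end{bmatrix}=0\Big\}.$$

There are $n\tau$ constraints, so $\dim\mathcal N\ge n(m-k)$.

As $\sigma\to0$, $X$ converges to the state matrix generated by $\theta_0$. For that matrix, $H'\mapsto H'X+\mathcal D(H')N$ is injective by Lemma 5. Hence there is a constant $C$ such that, on an event determined by the episode whose probability tends to one,

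$$\|H'\|\le C\sigma|\Xi'|_*\qquad\text{for all }(H',\Xi')\in\mathcal N.$$

On this event, the projection $\pi(H',\Xi')=\Xi'$ shrinks squared norms on $\mathcal N$ by a factor of at most $1+C^2\sigma^2$. Given the episode, $\hat\Xi$ is fixed. The orthogonal projection of $\Xi-\hat\Xi$ onto $\pi\mathcal N$ therefore has the form $\pi(\zeta_0+\zeta)$, with $\zeta_0\in\mathcal N$ fixed and $\zeta$ standard Gaussian on $\mathcal N$.

Thus $(1+C^2\sigma^2)|\hat\Xi-\Xi|_*^2$ is at least a noncentral chi-square variable with $\dim\mathcal N$ degrees of freedom, which stochastically dominates $\chi^2_{n(m-k)}$. Fatou's lemma over the initial state and seed gives

$$\liminf_{\sigma\to0}\mathbb EL_\sigma\ge\mathbb E\min\{\chi^2_{n(m-k)},\ \mu\}.$$

Combining this with (13) and letting $\mu\to\infty$ gives $\varrho\,nm\ge n(m-k)$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4

**The step is exact.** Call a stabilizing gain *good* if $(F,BV)$ is controllable for some $V\in\mathbb R^{m\times k}$. Controllability then fails only on a proper algebraic set, and it depends only on the range of $V$. It therefore holds almost surely for the $V$ drawn by the algorithm.

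The gain $K_1$ is good. A cyclic matrix has finitely many left eigenvectors up to scale, and by controllability none of them annihilates $B$. The Hautus test then shows that $(F,Bv)$ is controllable for almost every $v$.

Let $K$ be good. By [6, Theorem 1], for a controllable system with $n$ states and $k$ inputs, and any initial state, some input sequence of length $n+k$ makes the input-state matrix invertible. So $\det D$ is a nonzero polynomial in the $\nu_t$, and $D$ is almost surely invertible. Then (7) is equivalent to

$$M=[F\ \ BV]^\top(W+M_{11})[F\ \ BV],\qquad M\succeq0.$$

The upper left block forces $W+M_{11}=P$. Hence $M=M^\circ$, and the next gain is

$$K'=K-\Pi E,\qquad\Pi=V(V^\top GV)^{-1}V^\top\preceq G^{-1}.$$

**Descent.** By (3), $P-F'^\top PF'=W'+E^\top\Pi E\succ0$. So $K'$ is stabilizing, $P'\preceq P$, and

$$\operatorname{gap}(K)-\operatorname{gap}(K')=\operatorname{tr}(E^\top\Pi E\,\Sigma'). \tag{14}$$

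The pair $(F',BV)$ arises from $(F,BV)$ by state feedback, so $K'$ is good and the argument repeats.

Since $\mathbb E[OO^\top]=(k/m)I$ and $G^*\preceq G\preceq G_1$, the conditional expectation given the past satisfies

$$\mathbb E\,\Pi\succeq\frac km\,\frac{\Lambda}{\lambda_{\max}(\Lambda G)}\succeq\frac{k}{m\kappa}G^{-1}. \tag{15}$$

Now (14), (15), $\Sigma'\succeq I$ and (4) give (9).

**The local factor.** Take $\Lambda=G^*(\theta_0)^{-1}$ and let $(\theta,K_1)\to(\theta_0,K_0)$. The hypotheses of the theorem hold near this point, and $\kappa\to1$. Also $K_2\to K_0$ uniformly in $V$, so $\Sigma'\succeq(1-o(1))\Sigma^*(\theta)$. By (14), (15) and (4), the expected decrease is at least $(k/m-o(1))\operatorname{gap}(K_1)$. Thus $\varrho\le1-k/m$, and Theorem 3 gives equality.

Finally, $\Pi=G^{-1}$ when $k=m$. ∎

### B.2 Proof of Lemma 4

Put $\xi(z)=(zI-F)^{-1}b$, so that $y=\xi(0)$. By the controllable canonical form,

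$$\xi(z)=\frac{T\,(1,z,\dots,z^{n-1})^\top}{\det(zI-F)}$$

with $T$ invertible. Hence the values of $\xi$ at any $n$ distinct points outside the spectrum of $F$ are linearly independent.

Let $\phi(z)=\operatorname{Re}\,w^\top\xi(z)$. At the point of the unit circle with argument $\vartheta$, this equals $\sum_{t\ge0}w^\top F^tb\cos((t+1)\vartheta)$, which is not constant by controllability. Fix a nonreal $z$ with $|z|=1$ and $\phi(z)\ne\phi(1)$.

Choose distinct $\lambda_4,\dots,\lambda_n\in(0,1/2)$ outside the spectrum of $F$. For $\beta>0$ and small real $\alpha$, put

$$\lambda_1=\sqrt{1-\alpha},\qquad\lambda_2=\bar\lambda_3=z\sqrt{1+\alpha\beta},\qquad\xi_j=\xi(\lambda_j).$$

Let $\ell$ be the unique vector with $\ell^\top\xi_j=1$ for all $j$. It is real by conjugate symmetry, and $F_\ell\xi_j=\lambda_j\xi_j$.

Write $y=\sum_jc_j\xi_j$. The coefficients are analytic in $(\alpha,\beta)$, with $c_1$ real and $c_3=\bar c_2$. None vanishes, because $\xi(0)$ is independent of any $n-1$ of the $\xi_j$. Let $p>0$ and $q>0$ be the values of $c_1^2$ and $2|c_2|^2$ at $\alpha=0$. They do not depend on $\beta$, which we now restrict to $[q/(2p),\,2q/p]$.

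For small $\alpha\ne0$, the vector $\ell$ is admissible and

$$\Gamma=\sum_{j,l}\frac{c_jc_l}{1-\lambda_j\lambda_l}\,\xi_j\xi_l^\top.$$

The only small denominators are $1-\lambda_1^2=\alpha$ and $1-\lambda_2\lambda_3=-\alpha\beta$. Therefore, uniformly in $\beta$,

$$\psi=\frac{p-q/\beta}{\alpha}+O(1),\qquad w^\top\Gamma\ell=\frac{p\,\phi(1)-(q/\beta)\,\phi(z)}{\alpha}+O(1).$$

For small $\alpha\neq0$, the function $\psi-1$ has opposite signs at the two ends of the $\beta$ interval. Being analytic in $\beta$, it has a zero at which it changes sign. At this zero $q/\beta=p+O(\alpha)$, so

$$w^\top(y-\Gamma\ell)=\frac{p\,(\phi(z)-\phi(1))}{\alpha}+O(1).$$

This is positive when $\alpha$ is small and has the sign of $\phi(z)-\phi(1)$. ∎

### B.3 Proof of Theorem 5

Measure the error by $\delta=\|(G^*)^{1/2}(K-K^*)\|$, which is small throughout. The positive constants $c,C$ may change between occurrences. They do not depend on $\delta$ or on the episode.

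**Step 1: a pathwise inequality.** By (4), $P-P^*=O(\delta^2)$. Hence

$$G=G^*+O(\delta^2),\qquad E=G^*(K-K^*)+O(\delta^2),\qquad c\delta\le\|E\|\le C\delta.$$

With $g^*=v^\top G^*v$, it follows that $v^\top G^*(K-K^*)=g^*S^\circ+O(\delta^2)$.

The proposals $e^\top/g$ are the image of a convex set under a linear-fractional map with positive denominator. They form a convex set containing $S^\circ$, so $\langle S^\circ,\hat S\rangle\ge\|\hat S\|^2$. Expanding the error $\delta_+$ of $K-v\hat S$ gives

$$\delta_+^2\le\delta^2-g^*\|\hat S\|^2+C\delta^2\|\hat S\|\le\delta^2-c\|\hat S\|^2+C\delta^4. \tag{16}$$

**Step 2: an informative episode.** We show that there is a ball $\mathcal B\subset\mathbb R^n$ such that, for an episode starting at $x_1\in\mathcal B$ with small $\delta>0$,

$$\Pr\big(\|\hat S\|\ge c\delta\big)\ge c\sqrt\delta. \tag{17}$$

*Choice of base points.* Where $\psi>0$, consider the linear functional

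$$f_{K,v,\ell}(\Xi)=v^\top\Xi\,(\sqrt\psi\,y-\Gamma\ell),\qquad\Xi\in\mathbb R^{m\times n}.$$

Given $\Xi\ne0$, choose a unit vector $\bar v$ such that $(F^*,B\bar v)$ is controllable and $\Xi^\top\bar v\ne0$. This is possible by regularity, as in B.1. Lemma 4 with $w=\Xi^\top\bar v$ gives $\bar\ell$ with $f_{K^*,\bar v,\bar\ell}(\Xi)>0$. By compactness of the unit sphere, there are finitely many such pairs $(\bar v,\bar\ell)$ and a constant $c_0>0$ such that every $\Xi$ satisfies $f_{K^*,\bar v,\bar\ell}(\Xi)\ge2c_0\|\Xi\|$ for one of them.

Each $\bar F=F^*+B\bar v\bar\ell^\top$ is cyclic, since $(\bar F,B\bar v)$ is controllable. Choose $\bar x$ cyclic for all these matrices. Scale it down so that:

- $|\bar\ell^\top\bar F^t\bar x|<1$ for all pairs and all $0\le t<n$;
- under the gain $K^*$, one episode with some direction $\bar v$ and all $|\nu_t|<1$ leads from $0$ to $\bar x$.

Use the pair associated with $\Xi=E$. Restrict $(K,v,\ell,x_1)$ to a small compact product neighborhood of $(K^*,\bar v,\bar\ell,\bar x)$, whose last two factors are balls $\mathcal U$ and $\mathcal B$. There $\ell$ is admissible, $\Gamma$ is bounded, $\psi\ge1/2$ is uniformly Lipschitz, and

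$$f_{K,v,\ell}(E)\ge c_0\|E\|. \tag{18}$$

There are finitely many pairs, so $\mathcal B$ and the constants can be chosen common to all of them.

*The law of $\ell$.* The dither $\nu_t(\ell)=\ell^\top F_\ell^{t-1}x_1$ generates the states $F_\ell^{t-1}x_1$. If the neighborhood is small enough, this dither lies in $(-1,1)^n$ and $X$ is invertible. The map $\ell\mapsto\nu(\ell)$ has the smooth left inverse $\nu\mapsto X^{-\top}\nu$. It is therefore injective, with Jacobian determinant bounded away from zero. Consequently, given $v$, the law of the observed $\ell$ dominates $c$ times Lebesgue measure on $\mathcal U$.

By Lemma 4, $\mathcal U$ contains two balls of equal radius on which, respectively, $\psi-1\ge h_0$ and $\psi-1\le-h_0$, for some $h_0>0$. After shrinking the neighborhoods of $K^*$ and $\bar v$, this holds for all $K$ and $v$ under consideration. Join corresponding points of the two balls by parallel segments. For $h\le h_0$, the Lipschitz bound shows that each segment has length at least $ch$ in the set $\{|\psi-1|\le h\}$. By Fubini's theorem, the event

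$$v\text{ is in the chosen neighborhood},\qquad\ell\in\mathcal U,\qquad|\psi-1|\le h$$

has probability at least $ch$. Take $h=c_1\sqrt{\|E\|}$, with $c_1>0$ so small that $c_1^2\,b^\top Pb\le c_0$ throughout.

*The size of the step.* On this event $(\sqrt\psi-1)^2\le h^2$. For every solution of (7), inequality (11) with $s=\sqrt\psi$, together with (18), gives

$$2e^\top(\sqrt\psi\,y-\Gamma\ell)\ge2c_0\|E\|-h^2\,b^\top Pb\ge c_0\|E\|.$$

Thus $\|e\|\ge c\delta$. Inequality (11) with $s=0$ gives $g\le C(1+\|e\|)$. Every proposal therefore has norm $\|e\|/g\ge c\delta$, which proves (17).

**Step 3: returning to $\mathcal B$.** All gains near $K^*$ contract the norm defined by $P^*$ by a common factor, and the dither is bounded. So there is a ball $\mathcal X$ for this norm that is invariant under these gains and contains the initial state with probability at least $1-\varepsilon/2$.

Choose $L$ so large that $(F^*)^{nL}\mathcal X$ is small compared with the radius of $\mathcal B$. Consider $L-1$ episodes with nearly zero dither, followed by one whose draws are close to those leading from $0$ to $\bar x$. This event has a fixed probability $p_0>0$. Under $K^*$ it takes every state of $\mathcal X$ into the ball concentric with $\mathcal B$ of half its radius. By continuity, it takes $\mathcal X$ into $\mathcal B$ under any sequence of gains sufficiently near $K^*$.

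**Step 4: stages.** We may assume $a\in(1,2)$. Suppose that an episode starts in $\mathcal X$ with $\delta\le r$, where $r$ is small. Consider the stage formed by the next $\lceil r^{-1/a}\rceil$ episodes.

By (16) and induction, $\delta\le2r$ throughout the stage, and the terms $C\delta^4$ sum to $o(r^2)$. Hence there is a constant $q\in(0,1)$ such that the stage ends with $\delta\le qr$ if either of the following occurs during it:

- $\delta\le r/2$ at the start of some episode;
- $\|\hat S\|\ge cr/2$ in some episode, with $c$ as in (17).

By Steps 2 and 3, each block of $L+1$ episodes contains one of these events with conditional probability at least a constant times $\sqrt r$. The stage therefore fails with probability at most $\exp(-c\,r^{1/2-1/a})$.

Let $\delta_1$ be the initial error. The case $\delta_1=0$ follows from consistency. Otherwise run successive stages with $r=r_j:=q^{j-1}\delta_1$, $j\ge1$. Since $1/a>1/2$, the failure probabilities sum to less than $\varepsilon/2$ when $\delta_1$ is small.

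If the initial state is in $\mathcal X$ and no stage fails, every episode $i$ of stage $j$ satisfies

$$\delta_i\le2r_j,\qquad i\le\sum_{l\le j}\lceil r_l^{-1/a}\rceil\le Cr_j^{-1/a}.$$

Hence $\delta_i\le C\min\{\delta_1,i^{-a}\}$. All gains are stabilizing, because they stay near $K^*$. ∎
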